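# Zipper under heavy tails: Minimax rates for two-sample tests at every overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zipper test of Chen, Jia, Wang and Zou compares two black box predictors on overlapping splits of the testing data. Its authors suggest handling heavy tails by replacing the comparison of mean losses with another two-sample test, such as a rank test. We determine how much this can gain. We consider squared loss, bounded regression functions and fits, and noise with a bounded $q$th moment, $2<q\le4$. For tests that see only the two residual samples, pooled over folds, we find the minimax detection rate up to constants. The result covers every overlap short of a complete one, and every bound $\varepsilon^2\in[n^{-q/(q+2)},1]$ on the mean squared error of the fits. The rate has three regimes. At a fixed overlap proportion and with $\varepsilon=o(n^{-1/4})$, it is $n^{-(q-1)/(q+2)}$, so no such test keeps the root-$n$ rate when $q<4$. A winsorized Zipper statistic attains this rate and the unmodified one does not. We also show that rank tests can fail even with bounded noise and arbitrarily accurate fits.

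## 1 Introduction

Suppose a response $Y\in\mathbb R$ is to be predicted from covariates $X=(U,V)$, and we wish to know whether $U$ helps. An algorithm-agnostic approach fits one predictor with $U$ and one without, then compares their held-out losses. The difference is degenerate when $U$ is irrelevant. The Zipper device of Chen et al. (2023) restores a normal limit by evaluating the two predictors on splits that overlap only in part. This paper asks how far it can be improved by changing the way the two splits are compared.

### 1.1 Predictiveness comparison on overlapping splits

Let $f=E(Y\mid X)$, $f_{\mathcal S}=E(Y\mid V)$ and $\xi=Y-f(X)$. Under squared loss the importance of $U$ is $\psi=\|f-f_{\mathcal S}\|^2$, where $\|\cdot\|$ is the $L^2(P)$ norm. We test $H_0:\psi=0$ against $H_1:\psi>0$.

Divide $n$ i.i.d. observations into $K$ folds, and let $f_{k,n}$ and $f_{k,n,\mathcal S}$ be fitted without fold $k$. Pooled over folds, the Zipper device partitions the data into sets $\mathcal D_a$ and $\mathcal D_b$ of size $n_0$ each and an overlap $\mathcal D_o$. The splits $\mathcal D_A=\mathcal D_a\cup\mathcal D_o$ and $\mathcal D_B=\mathcal D_b\cup\mathcal D_o$ have size $m=n-n_0$, and the *slider* is $\tau=1-n_0/m$. Writing $k(i)$ for the fold of observation $i$, we obtain two multisets of residuals,
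$$
\mathcal A=\{Y_i-f_{k(i),n}(X_i):i\in\mathcal D_A\},\qquad
\mathcal B=\{Y_i-f_{k(i),n,\mathcal S}(V_i):i\in\mathcal D_B\}.
$$
For a function $g$, put
$$
\psi_n(g)=\frac1m\Big\{\sum_{e\in\mathcal B}g(e)-\sum_{e\in\mathcal A}g(e)\Big\}.
$$
The Zipper test studentizes $\psi_n(g)$ with $g(e)=e^2$.

### 1.2 The heavy-tail issue

The term $\xi_i^2$ cancels on the overlap and survives outside it. The surviving terms produce the normal limit, and their variance is finite only if $E\xi^4<\infty$. In their concluding remarks, Chen et al. (2023) propose other two-sample tests, including rank-based ones, for heavy-tailed data.

We read this proposal broadly. A **two-sample test** is any possibly randomized test that depends on the data only through $(\mathcal A,\mathcal B)$. Examples include rank, trimmed-mean, Kolmogorov–Smirnov, kernel and Wasserstein tests, applied to losses or to signed residuals and tuned on the two samples. The test is not given the covariates, the fold labels, or the pairing of residuals on the overlap. It may try to infer the pairing, and this is the main difficulty in proving a lower bound.

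### 1.3 Existing results

Williamson et al. (2023) and Dai et al. (2024) use disjoint splits, which is the case $\tau=0$. Rinaldo et al. (2019) and Dai et al. (2024) also remove degeneracy by adding artificial noise.

Treating each risk as an arbitrary mean with $q/2$ moments gives the rate $n^{-(q-2)/q}$ (Devroye et al., 2016). We improve on this by using the fact that both samples have nearly the same tails. The idea of letting a truncation level grow, to control the bias caused by skewness, comes from robust regression; see Sun et al. (2020). Frederiksen et al. (2026) study predictive ability tests with heavy-tailed loss differences.

The closest work we know is arXiv:2612.30107, which proves a minimax separation between shared and independent evaluation in model selection with heavy-tailed losses. The advantage of sharing is therefore known in that setting. Our subject is the whole range between the two designs. To our knowledge, no sharp rate was available there.

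Samples with an unobserved pairing are called broken samples (DeGroot et al., 1971; Bai and Hsing, 2005). Jiao et al. (2025) give sharp conditions for detecting their dependence when the joint law is known. The preprint arXiv:2612.23593 studies calibration and detection in tests for equal marginals under hidden pairing. Our lower bound uses the standard method of mixing Poisson experiments over two priors, as in Wu and Yang (2016). The new step is to build the priors from Poisson arrival times, so that they delete exactly the observations that would expose the pairing.

## 2 Our results

### 2.1 Three statistics

Fix $q\in(2,4]$ and define
$$
M_1=n_0^{1/q},\qquad M_2=\Big(\frac n{\log n}\Big)^{1/(q+1)},\qquad M_3=\Big(\frac{n^2}{n_0}\Big)^{1/(q+2)}.
$$
We use $\psi_n(g)$ with three choices of $g$.

- The *plain* statistic takes $g(e)=e^2$.
- The *gap* statistic takes $g(e)=e^2-c(|e|)^2$. Call an integer $z\ge M_2$ a *cut* if no absolute residual in either sample lies in $[z-2,z+2]$. Then $c(x)$ is the largest cut not exceeding $x$, or $0$ if there is none.
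- The *winsorized* statistic takes $g_M(e)=\min(e^2,M^2)$.

Under our conditions, the two residuals of a shared observation never straddle a cut. The gap statistic therefore keeps their difference intact without knowing which residuals are paired.

### 2.2 Minimax separation

Conditions (A1)–(A3) in the Appendix require $E|\xi|^q\le1$, regression functions and fits bounded by one, and fits with mean squared error at most $\varepsilon^2$.

Fix $0<\alpha<\beta<1$. Let $\rho^*$ be the infimum of those $\rho$ for which some two-sample test has size at most $\alpha$ and has power at least $\beta$ whenever $\psi\ge\rho$. Both requirements range over all laws and learners satisfying (A1)–(A3).

**Theorem 1 (Minimax separation).** *Let $2<q\le4$, $n\ge3$, $1\le n_0\le n/2$ and $n^{-q/(q+2)}\le\varepsilon^2\le1$. Under (A1)–(A3),*
$$
\rho^*\asymp\varepsilon^2+r,\qquad r=\frac{\sqrt{n_0}}n\,\min(M_1,M_2,M_3)^{2-q/2},
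$$
*with constants depending only on $(q,K,\alpha,\beta)$. With $n_c=(n/\log n)^{q/(q+1)}$, the rate is attained by thresholding the following statistics.*

| Regime | $r$ | Statistic |
|---|---|---|
| $n_0\le n_c$ | $n_0^{2/q}/n$ | plain |
| $n_c<n_0<n_c\log^2n$ | $\sqrt{n_0}\,n_c^{2/q-1/2}/n$ | gap (plain if $q=4$) |
| $n_0\ge n_c\log^2n$ | $(n_0/n^2)^{(q-1)/(q+2)}$ | winsorized, $M=4M_3$ |

**Remark 2.1.** The lower limit on $\varepsilon^2$ concerns the error allowance; the actual errors may be smaller. It is the rate of aggregation under $q$ moments (Audibert, 2009). Since it is $o(n^{-1/2})$, the theorem covers the $o(n^{-1/4})$ accuracy required by Condition (C3) of Chen et al. (2023).

**Remark 2.2.** The lower bound rests on a telescoping identity. Suppose the full model shrinks the residuals $1,2,\dots,J$ to $0,1,\dots,J-1$. In a multiset, these $J$ small improvements look like the absence of one large residual. Such an absence also occurs under $H_0$, whenever an outlier falls in $\mathcal D_b$.

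Poisson fluctuations along the chain could still expose the pairing. We prevent this with the following fact. If $\Gamma$ is the $\ell$th arrival time of a unit-rate Poisson process, then
$$
\operatorname{Poi}\{(\lambda-\Gamma)_+\}\overset d=\{\operatorname{Poi}(\lambda)-\ell\}_+ .
$$
A prior on the law of the data can thus remove an exact number of observations from each link of the chain.

### 2.3 Null behaviors and power at a fixed slider

The thresholds in Theorem 1 are conservative. At a fixed slider, the winsorized statistic can instead be calibrated by the normal law. Let $s_A^2$ and $s_B^2$ be the sample variances of $g_M$ over $\mathcal A$ and $\mathcal B$, and set
$$
T_{\tau,M}=\frac{\sqrt m\,\psi_n(g_M)}{\{(1-\tau)(s_A^2+s_B^2)\}^{1/2}}.
$$
A positive number divided by zero is read as $+\infty$.

**Theorem 2 (Winsorized Zipper).** *Let $2<q\le4$ and let $\tau$ stay bounded away from one. Consider any sequence of laws and learners satisfying (A1)–(A3) with $\varepsilon=o(n^{-1/4})$. Choose $n^{1/(q+2)}\ll M\ll n^{1/4}$.*

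1. *If $\psi=0$ and $\liminf\operatorname{Var}\{g_M(\xi)\}>0$, then $T_{\tau,M}\overset d\to N(0,1)$.*
2. *If $\psi\gg M^{2-q/2}/\sqrt n$, then $T_{\tau,M}\overset p\to\infty$.*

**Remark 2.3.** If $M/n^{1/(q+2)}$ diverges slowly, this test attains the rate $n^{-(q-1)/(q+2)}$ up to an arbitrarily slowly growing factor. The null laws that give the lower bound $r$ satisfy the variance condition in part 1, so imposing that condition does not permit a faster rate.

### 2.4 Overlap-and-robustness tradeoff

When $q=4$, we have $r=\sqrt{n_0}/n$, and the plain statistic is rate-optimal among two-sample tests at every overlap. When $q<4$, it remains optimal for $n_0\le n_c$. For large $n$, this range includes the choices $n_0=30$ and $n_0=50$ of Chen et al. (2023).

Their additional cap $\tau\le0.9$ places large samples in the third regime. There, for $q=3$, the unmodified Zipper needs $\psi$ of order at least $n^{-1/3}$, by Proposition 3.1 below. The best two-sample test needs order $n^{-2/5}$.

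Data perturbation avoids this loss. Evaluate both fits on all observations, let $\psi_n^\circ$ be the plain statistic, and draw an independent $W\sim N(0,1)$. Under (A1)–(A3) with $q>2$ and $\varepsilon=o(n^{-1/4})$, Lemma 1 below shows that $\sqrt n\,\psi_n^\circ+W$ is asymptotically standard normal under $H_0$, and diverges when $\sqrt n\,\psi\to\infty$. For $2<q<4$, perturbation is therefore polynomially better than every two-sample test at a fixed slider.

## 3 Finite-sample examples

In both examples $V$ is constant.

**Proposition 3.1 (Unmodified Zipper).** *Let $n_0\ge2$ and $0<\psi\le1/2$. There is a law with importance $\psi$, satisfying (A1)–(A3) with exact fits, under which the plain statistic is nonnegative with probability at most $13/16+n\psi/n_0^{2/q}$. This bounds the power of the Zipper test at every level $\alpha<1/2$.*

*Proof.* Let $(U,Y)=(0,\pm M_1)$ with probability $1/(2n_0)$ each and $(U,Y)=\pm(1,1)$ with probability $\psi/2$ each. Otherwise let $(U,Y)=(0,0)$. Then $m$ times the plain statistic equals $M_1^2(N_b-N_a)+N_U$. Here $N_a,N_b$ are independent $\operatorname{Bin}(n_0,1/n_0)$ variables and $EN_U=m\psi$. Since $(1-1/n_0)^{n_0}\in[1/4,1/e]$, the event $\{N_b=0,N_a\ge1\}$ has probability at least $3/16$. Markov's inequality bounds $\Pr(N_U\ge M_1^2)$ by $n\psi/n_0^{2/q}$. ∎

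Call a test a *rank test* if it uses the data only through the signs of the $2m$ residuals and the ordering, with ties, of their absolute values. It may know the pairing and the folds.

**Proposition 3.2 (Rank tests).** *There are a fixed null law and a fixed law with $\psi=1/16$, both with bounded noise, with the following property. For every $\delta\in(0,1/6)$ there are fits with error at most $\delta$ under the null, and exact fits under the alternative, for which every rank test has the same rejection probability under both laws. This holds for every sample size and slider.*

*Proof.* Let $U$ be a fair sign. Independently, let $\zeta$ equal $-1/3$ with probability $2/3$ and $2/3$ otherwise. The restricted fit is $0$. Under the null take $Y=U\zeta$ with full fit $\delta U$. Under the alternative take $Y=U(\zeta+1/4)$ with full fit $U/4$. The absolute residuals are:

| | restricted, $\zeta<0$ | full, $\zeta<0$ | full, $\zeta>0$ | restricted, $\zeta>0$ |
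|---|---|---|---|---|
| null | $1/3$ | $1/3+\delta$ | $2/3-\delta$ | $2/3$ |
| alternative | $1/12$ | $1/3$ | $2/3$ | $11/12$ |

Both rows are strictly increasing, and every residual has the sign of $U\zeta$. ∎

Since $\delta$ may vanish arbitrarily fast with $n$, no convergence rate for the learners makes a rank test both valid and consistent.

## 4 Concluding remarks

With fewer than four moments and a fixed slider, changing the two-sample test improves the Zipper by a polynomial factor but cannot restore the root-$n$ rate. Once $n_0\le n_c$, it cannot improve on the rate of the plain statistic at all.

Theorem 1 is a worst-case statement. Its least favorable laws vary with $n$ and have discrete noise whose skewness and scale depend on $X$. We claim no lower bound for symmetric noise independent of $X$, such as the $t_3$ noise simulated by Chen et al. (2023). Our tests also take $q$ as known. Adaptation to $q$, and the value of fold labels when $\tau>0$, remain open.

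## Appendix

The folds and splits are chosen independently of the data, and the fits for fold $k$ do not use that fold.

- **(A1)** $E|\xi|^q\le1$.
- **(A2)** The function $f$ and all fits take values in $[-1,1]$.
- **(A3)** For each $k$, $E\|f_{k,n}-f\|^2\le\varepsilon^2$ and $E\|f_{k,n,\mathcal S}-f_{\mathcal S}\|^2\le\varepsilon^2$.

---

# Supplementary material: Proofs

Constants $C$ depend only on $(q,K,\alpha,\beta)$. Put $M_*=\min(M_1,M_2,M_3)$ and $\nu=n_0M_*^{-q}$. The definitions give
$$
\nu\ge1,\qquad nM_*^{-q-1}\ge\max(\sqrt\nu,\log n),\qquad r=\sqrt\nu\,M_*^2/n\le1. \tag{1}
$$
The three regimes of Theorem 1 correspond to $M_*=M_1$, $M_2$ and $M_3$, in that order.

## A Proof of the lower bound in Theorem 1

Throughout, $V$ is constant and the fits are nonrandom.

First let $U$ and $W$ be independent fair signs, and let both fits be zero. The null $Y=\varepsilon W$ and the alternative $Y=\varepsilon U$ give the same law of $(\mathcal A,\mathcal B)$. Hence $\rho^*\ge\varepsilon^2$.

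Set $\eta=(\beta-\alpha)/100$. It remains to treat $r\ge C_*\varepsilon^2$, where $C_*\ge64\eta^{-5}$ is a large constant depending on $\eta$. Since $r\le1$ and $\varepsilon^2\ge1/n$, we then have $n\ge C_*$.

Write $M=M_*$. We have $M\ge n^{1/(q+2)}$. For $M_3$ this always holds, and for $M_2$ it holds because $n$ is large. If $M=M_1$, it follows from $M^2/n=r\ge\varepsilon^2$. In particular, $M$ is large and $M^{-q}\le\varepsilon^2$.

We construct a prior on null laws and a prior on laws with $\psi\ge\eta^6r/4$. The resulting laws of $(\mathcal A,\mathcal B)$ will be within total variation distance $90\eta<\beta-\alpha$. This proves $\rho^*\ge\eta^6r/4$.

### A.1 The priors

Define
$$
t=\max(\tau,\eta/m),\quad N=\frac mt,\quad \ell=\Big\lfloor\frac{\sqrt\nu}t\Big\rfloor,\quad J=\lfloor\eta^3M\rfloor,\quad\lambda=\frac{NM^{-q-1}}{\eta^2}.
$$
Thus $t=\tau$ unless $\tau=0$. Also $J\ge3$, $J+1\le M$ and $\sqrt\nu/2\le t\ell\le\sqrt\nu$. From (1) and $n/2\le m\le n$,
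$$
\lambda\ge\frac{\max(\ell,\log n)}{2\eta^2},\qquad
\frac{\lambda J}N\le\eta M^{-q}\le\eta\varepsilon^2,\qquad
\frac{\eta^6r}8\le\frac{\ell J^2}N\le2\eta^6r. \tag{2}
$$
Since $r\ge64\eta^{-5}\varepsilon^2$, these bounds give $8\lambda J\le\ell J^2$. Therefore
$$
F:=2\{\ell J(J+3)-4\lambda J\}\in[\ell J^2,\,4\ell J^2].
$$

Index the hypotheses by $\theta\in\{0,1\}$. For $1\le|j|\le J$, set
$$
\ell_j^0=\ell,\qquad \ell_j^1=2\ell\,\mathbf 1\{j<0\}.
$$
Take independent unit-rate Poisson processes $\Pi_{u,j}$ for $u=\pm1$ and $1\le|j|\le J$. Let $\Gamma^\theta_{u,j}$ be the smaller of $\lambda$ and the $\ell_j^\theta$th arrival time of $\Pi_{u,j}$, where the zeroth arrival time is $0$. Put
$$
R_u^\theta=\sum_{1\le|j|\le J}(j-\theta)(\Gamma^\theta_{u,j}-\ell_j^\theta).
$$
Since $\ell_j^\theta\le\lambda$, we have $|R_u^\theta|\le\lambda J(J+1)\le2\lambda J^2$.

The random law under hypothesis $\theta$ has the following components, with $u=\pm1$. Each listed point receives probability equal to its weight divided by $N$. Components at the same point are kept separately labelled.

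| Component | $(U,Y)$ | Weight |
|---|---|---|
| chain | $(u,uj)$, $1\le\lvert j\rvert\le J$ | $\lambda-\Gamma^\theta_{u,j}$ |
| balance | $(u,\pm uJ)$ | $\lambda J\pm R_u^\theta/(2J)$ |
| midpoint | $(\theta u,u/2)$ | $F$ |
| inner mask | $(0,\pm1/2)$ | $\eta N$ |
| outer mask | $(0,\pm1)$, $(0,\pm J)$, $(0,\pm(J+1))$ | $\eta NJ^{-q}$ |

All weights are nonnegative. By (2), their total probability is at most $12\eta$. The remaining probability goes to $(0,0)$. Under both hypotheses the full fit is $U$ and the restricted fit is $0$.

### A.2 Verification of the conditions

By symmetry, $E(Y\mid U=0)=0$. For $u=\pm1$, sum $uY-\theta$ against the weights on $\{U=u\}$. The random parts of the chain and balance components contribute $-R_u^\theta$ and $R_u^\theta$, which cancel. What remains is zero by symmetry if $\theta=0$. If $\theta=1$, it equals
$$
-4\lambda J+\ell J(J+3)-F/2=0.
$$
Hence $f=\theta U$ for every draw from the prior, and (A2) holds.

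For (A1), the midpoint and inner mask contribute at most $\eta$ to $E|\xi|^q$. The outer mask contributes at most $6\eta(4/3)^4\le19\eta$. The chain and balance contribute at most $8(\lambda J/N)M^q\le8\eta$. The sum is less than one.

If $\theta=0$, the restricted fit is exact. The full fit has squared error $P(U\ne0)\le8\lambda J/N\le\varepsilon^2$.

If $\theta=1$, the full fit is exact. The restricted fit has error $|EU|\le\lambda J/N\le\varepsilon$. Moreover,
$$
\psi=\operatorname{Var}(U)\ge2\min_{u=\pm1}P(U=u)\ge2F/N\ge\eta^6r/4.
$$

### A.3 The distance between the mixtures

Both samples have the known size $m$, so they are determined by their counts at nonzero values.

**Step 1: A Poisson pool.** Fix a draw from either prior. We use the bound $d_{\rm TV}\{\operatorname{Bin}(s,p),\operatorname{Poi}(sp)\}\le p$ of Barbour and Hall (1984). Apply it to the number of observations other than $(0,0)$ in each of $\mathcal D_o,\mathcal D_a,\mathcal D_b$. At a cost of $36\eta$ in total variation, all component counts become independent Poisson variables.

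Now generate a *pool* of points whose component counts are independent Poisson variables, with means equal to the weights. For each point, toss two independent coins with success probability $t$. The first decides whether its full-model residual enters $\mathcal A$. The second decides whether its restricted-model residual enters $\mathcal B$.

Per unit of probability, the expected numbers of points entering both samples, only $\mathcal A$, and only $\mathcal B$ are $mt$, $m(1-t)$ and $m(1-t)$. If $\tau>0$, this is exactly the Poisson experiment just obtained. If $\tau=0$, each of the three numbers is changed by $\eta$, which costs at most $3\eta\cdot12\eta\le\eta$. Passing to the pool thus costs at most $37\eta$ per hypothesis. In either case $m(1-t)\ge n_0/2$.

**Step 2: Removing the balance correction.** Let $\mathcal G$ be the event that every $\Pi_{u,j}$ has at least $2\ell$ arrivals by time $\lambda$. Chernoff's bound and (2) give
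$$
\Pr(\mathcal G^c)\le4J\,4^\ell e^{-\lambda/2}\le4ne^{-\lambda/4}\le\eta.
$$
On $\mathcal G$ no arrival time is truncated. The $s$th arrival time has mean and variance $s$, so
$$
E\{(R_u^\theta)^2\mathbf 1_{\mathcal G}\}\le\sum_j(j-\theta)^2\ell_j^\theta\le2\ell J(J+1)^2\le4\ell J^3.
$$
Pinsker's inequality gives $d_{\rm TV}\{\operatorname{Poi}(\mu+x),\operatorname{Poi}(\mu)\}\le|x|/\sqrt\mu$. Replacing the four balance weights by $\lambda J$ therefore costs, per hypothesis, at most
$$
\eta+4\sqrt{\ell/\lambda}\le7\eta.
$$

**Step 3: Exact cancellation along the chain.** Realize the chain count at $(u,uj)$ as the number of arrivals of $\Pi_{u,j}$ in $(\Gamma_{u,j}^\theta,\lambda]$. By the strong Markov property, given the $\Gamma^\theta$'s, these counts are independent Poisson variables with the required means. On $\mathcal G$ they equal
$$
\Pi_{u,j}[0,\lambda]-\ell_j^\theta .
$$
Couple the two pools by using the same processes $\Pi_{u,j}$, the same balance and mask counts, and the same midpoint counts $Q_u\sim\operatorname{Poi}(F)$. We compare their residuals on $\mathcal G$, before the coins are tossed.

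A chain point has restricted residual $uj$. Each value $v$ with $1\le|v|\le J$ arises from one positive and one negative $j$. It therefore loses $2\ell$ points under either hypothesis. The other components have identical restricted residuals in the two pools. Thus the restricted residual counts agree exactly.

A chain point has full residual $u(j-1)$. An integer $v\ge1$ arises from $(u,j)=(1,v+1)$ if $v\le J-1$, and from $(u,j)=(-1,1-v)$ if $2\le v\le J+1$. For $2\le v\le J-1$ it loses $2\ell$ points under either hypothesis. For $v\in\{1,J,J+1\}$ the two losses differ by $\ell$. Negative values behave symmetrically.

A midpoint has full residual $u/2$ if $\theta=0$, and $-u/2$ if $\theta=1$.

Consequently the counts of nonzero full residuals differ at only eight values $v$. The absolute difference $\Delta_v$ is $\ell$ at $\pm1,\pm J,\pm(J+1)$, and is $|Q_1-Q_{-1}|$ at $\pm1/2$.

**Step 4: Hiding the eight differences.** Given the pools, the observed counts at all values in both samples are independent binomial variables with success probability $t$.

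The density of $\operatorname{Bin}(a,t)$ with respect to $\operatorname{Bin}(a+1,t)$ at $x$ is $(a+1-x)/\{(a+1)(1-t)\}$. Computing its variance gives
$$
d_{\rm TV}\{\operatorname{Bin}(a,t),\operatorname{Bin}(a+1,t)\}\le\frac12\Big\{\frac t{(1-t)(a+1)}\Big\}^{1/2}.
$$
At each of the eight values, both pools contain the same mask count $Z_v\sim\operatorname{Poi}(Np_v)$, which is independent of $\Delta_v$. Here $p_v=\eta$ at $\pm1/2$ and $p_v=\eta J^{-q}$ otherwise. We have $E(Z_v+1)^{-1}\le1/(Np_v)$ and $t/\{(1-t)N\}\le2t^2/n_0$. By the triangle inequality, the value $v$ contributes at most
$$
\frac{t\,E\Delta_v}{\sqrt{2n_0p_v}}
$$
to the expected conditional distance.

At an outer mask this is at most $(J/M)^{q/2}/\sqrt{2\eta}\le\eta^2$. At an inner mask, $E\Delta_v\le\sqrt{2F}$ and
$$
t^2F\le4\eta^6\sqrt\nu M^2\le4\eta^6\nu M^q=4\eta^6n_0.
$$
The contribution is then at most $2\eta^{5/2}\le\eta^2$.

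Adding the costs of Steps 1 and 2 for both hypotheses, the probability of $\mathcal G^c$, and these eight terms gives
$$
2(37\eta+7\eta)+\eta+8\eta^2\le90\eta .\qquad∎
$$

## B Proof of the upper bound in Theorem 1

Write the full and restricted residuals of observation $i$ as $\xi_i+d_i$ and $\xi_i+d_{i,\mathcal S}$. Both shifts are bounded by $2$ in absolute value. Let $w_i$ be $1$ on $\mathcal D_b$, $-1$ on $\mathcal D_a$ and $0$ on $\mathcal D_o$. Define
$$
D=\sum_{i\in\mathcal D_B}(2\xi_id_{i,\mathcal S}+d_{i,\mathcal S}^2)-\sum_{i\in\mathcal D_A}(2\xi_id_i+d_i^2).
$$

**Lemma 1.** *If (A1)–(A3) hold, $\varepsilon^2\ge n^{-q/(q+2)}$ and $0\le n_0\le n/2$, then $E|D/m-\psi|\le C\varepsilon(\varepsilon+\sqrt\psi)$.*

*Proof.* For a fixed function $d$ of $X$ with $|d|\le2$, we have $E(2\xi d+d^2)=\|d\|^2$. Hölder's inequality gives
$$
E(2\xi d+d^2)^2\le4E\{d^2(|\xi|+1)^2\}\le64\|d\|^{2-4/q}. \tag{3}
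$$
Apply these facts within each fold, conditionally on its training data. By (A3), the sum of the conditional means, divided by $m$, differs from $\psi$ by at most $2\varepsilon^2+2\varepsilon\sqrt\psi$ in $L^1$. By (3) and Jensen's inequality, the centered sums contribute at most $16\sqrt{K/m}\,(\varepsilon+\sqrt\psi)^{1-2/q}$. Now use $m\ge n/2$ and $n^{-1/2}\le\varepsilon^{1+2/q}$. ∎

It suffices to show that the statistic assigned to each regime satisfies
$$
\psi_n(g)-D/m=O_P(r) \tag{4}
$$
uniformly. Indeed, Lemma 1 then gives
$$
|\psi_n(g)-\psi|\le C(r+\varepsilon^2+\varepsilon\sqrt\psi)
$$
with probability at least $\max(1-\alpha,\beta)$. Rejecting when $\psi_n(g)>C(r+\varepsilon^2)$ has level $\alpha$. It has power at least $\beta$ once $\psi$ exceeds a larger multiple of $r+\varepsilon^2$. We may assume $n$ is large, because $\psi\le1$ and $\varepsilon^2\ge1/n$.

### B.1 The plain statistic

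Here $m\psi_n(g)-D=\sum_iw_i\xi_i^2$. Discard the terms with $|\xi_i|>aM_1$. This changes the sum with probability at most $2a^{-q}$. The truncated sum has mean zero and variance at most $2n_0(aM_1)^{4-q}$. Hence the sum is $O_P(n_0^{2/q})$. This proves (4) when $M_*=M_1$, and in every regime when $q=4$.

### B.2 The winsorized statistic

Let $M\ge4$ and $|d|\le2$. The increment $g_M(\xi+d)-g_M(\xi)$ lies between $0$ and $2\xi d+d^2$. It equals the latter if $|\xi|\le M/2$, and otherwise differs from it by at most $6|\xi|$. Thus
$$
\psi_n(g_M)=\frac Dm+\frac1m\sum_iw_ig_M(\xi_i)+\mathcal E,\qquad E|\mathcal E|\le12b_M, \tag{5}
$$
where $b_M=E(|\xi|\mathbf 1\{|\xi|>M/2\})\le(M/2)^{1-q}$.

The middle term of (5) has mean zero and standard deviation at most $\sqrt{2n_0}\,M^{2-q/2}/m$. If $M_*=M_3$, then $r=M_3^{1-q}$, and taking $M=4M_3$ proves (4).

### B.3 The gap statistic

Let $q<4$ and $M=M_*=M_2$. Then (1) gives $\sqrt\nu\le\log n$.

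If $e$ is an observed residual of observation $i$, then $|e|$ is within $2$ of $|\xi_i|$. No cut can lie between them, so $c(|e|)=c(|\xi_i|)$. Hence
$$
m\psi_n(g)-D=\sum_iw_i\{\xi_i^2-c(|\xi_i|)^2\}. \tag{6}
$$
The cuts divide $[0,\infty)$ into bounded blocks $[z,z')$. Put $L=\lceil\sqrt M\rceil$, and call a block *long* if its length is at least $80L$.

**Location of the long blocks.** Divide $[0,\infty)$ into cells $[10j,10j+10)$. Call a cell *light* if it is contained in $[M,\infty)$ and contains $|\xi|$ with probability at most $(\log n)/(40n)$. Let $H$ be the union of the other cells. Since $P(|\xi|\ge M)\le M^{-q}$ and $n/\log n=M^{q+1}$, the length of $H$ is at most $411M$.

A light cell contains none of the $|\xi_i|$ with probability at least $n^{-1/20}$. In that case its midpoint is a cut. Arrange the light cells, in increasing order, into groups of $L$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the probability that all cells of a group are occupied is at most the product of the individual probabilities, and so at most $\exp(-Ln^{-1/20})$. Here $L\ge(n/\log n)^{1/10}$. At most $n$ groups meet $[0,n)$, and $\Pr(\max_i|\xi_i|\ge n)\le1/n$. So, with probability tending to one uniformly, every group contains an empty cell.

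On this event a block contains fewer than $2L$ whole light cells, and at most $40L$ of its length lies outside $H$. Each long block therefore has at least half its length in $H$.

Let $H^*$ be the union of all intervals of positive length with that property. This set is nonrandom, and its measure is at most $4|H|\le CM$. To see the bound, use the fact that any finite family of intervals has a subfamily with the same union that covers no point more than twice.

**Contribution of the long blocks.** Put
$$
S(x)=\sum_iw_i\mathbf 1\{|\xi_i|\ge x\},\qquad S^*(x)=\sup_{y\ge x}|S(y)|.
$$
Pair the observations of $\mathcal D_a$ with those of $\mathcal D_b$ and symmetrize. This writes $S$, in law, as a difference of two Rademacher partial-sum processes. Doob's inequality, applied to each conditionally on the $|\xi_i|$, gives $ES^*(x)\le4\sqrt{n_0}\,x^{-q/2}$.

The block $[z,z')$ contributes $\int_z^{z'}2x\{S(x)-S(z')\}\,dx$ to (6). On the event above, the long blocks together contribute at most $\int_{H^*}4xS^*(x)\,dx$ in absolute value. Since $x^{1-q/2}$ is decreasing and $q<4$, the expectation of this bound is at most
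$$
16\sqrt{n_0}\int_0^{CM}x^{1-q/2}\,dx\le C\sqrt{n_0}\,M^{2-q/2}=Cnr.
$$

**Contribution of the other blocks.** The first block has length at least $M$, so it is long when $n$ is large. An observation in a block that is not long therefore has $|\xi_i|\ge M$, and contributes at most $160L|w_i\xi_i|$ to (6). The expectation of the sum of these bounds is at most
$$
320Ln_0M^{1-q}=320LM\nu\le320LM\sqrt\nu\log n=o(nr).
$$
This proves (4) and completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Enlarge $\varepsilon$ if necessary so that $\varepsilon^2\ge n^{-q/(q+2)}$. Because $q>2$, it remains $o(n^{-1/4})$.

Suppose $\psi=0$. Put $\sigma^2=\operatorname{Var}\{g_M(\xi)\}$ and $p=P(|\xi|>M/2)$. The inequalities of Hölder and Markov give
$$
b_M\le p^{1-1/q}\le p^{1/2}(M/2)^{1-q/2}.
$$
Since $Eg_M(\xi)\le1$, we also have $\sigma\ge p^{1/2}(M^2/4-1)$. Hence $b_M/\sigma\le CM^{-1-q/2}=o(n^{-1/2})$. By (5) and Lemma 1,
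$$
\psi_n(g_M)=\frac1m\sum_iw_ig_M(\xi_i)+o_P(\sigma/\sqrt n).
$$
The sum has mean zero and variance $2n_0\sigma^2$. Its terms are bounded by $M^2=o(\sqrt{n_0}\,\sigma)$, so Lindeberg's theorem applies.

The bound $M^2=o(\sqrt m\,\sigma)$ and Chebyshev's inequality show that the sample variance of the $g_M(\xi_i)$ over either split is $\sigma^2\{1+o_P(1)\}$. Replacing the $\xi_i$ by the residuals changes each sample standard deviation by $O_P(\varepsilon^{1-2/q})=o_P(1)$, by (3) and the triangle inequality. Thus $s_A/\sigma$ and $s_B/\sigma$ tend to one in probability. Since $n_0=(1-\tau)m$, part 1 follows.

For part 2, note that $M^{1-q}$ and $\varepsilon^2$ are both $o(M^{2-q/2}/\sqrt n)$. Then (5) and Lemma 1 give $\psi_n(g_M)=\psi\{1+o_P(1)\}$. Every residual $e$ satisfies $Eg_M(e)^2\le3^qM^{4-q}$, so $s_A+s_B=O_P(M^{2-q/2})$. Therefore $T_{\tau,M}\overset p\to\infty$. ∎
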